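# Characterizing Bayesian Learning Curves Using Fair Coins and a VC Dimension for Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the VC dimension theory, a learner is forced into mistakes by a set of instances whose labels are independent fair coins. In this paper we ask whether such coins also account for the mistakes made in the Bayesian model, where the prior is given and cannot be designed to contain them. We show that they do. For every prior and every instance distribution, the optimal learning curve is half the density of exactly independent fair coins among the labels, up to an arbitrarily small relative error and a constant factor in the sample size. This characterizes learning curves and cumulative mistakes to within constants, where the information gain loses a logarithmic factor. The proof rests on a decomposition theorem for arbitrary distributions on binary strings.

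## 1 Introduction

Suppose that a $\{0,1\}$-valued target concept $f$ is drawn from a prior $\mathcal P$ on a class $\mathcal F$, and that instances $x_1,x_2,\ldots$ are drawn independently from a distribution $\mathcal D$. A learner who has seen the first $m-1$ labels must predict $f(x_m)$. The *Bayes algorithm* predicts the more probable label and is optimal. The *Gibbs algorithm* predicts with a concept drawn from the posterior. Write $Bayes_m$ and $Gibbs_m$ for their probabilities of mistake.

Haussler, Kearns and Schapire [8] gave two kinds of bounds on these learning curves. In terms of the expected information $\mathcal I_m$ carried by the $m$th label, they proved

$$\frac{c_0\,\mathcal I_m}{\log(2/\mathcal I_m)}\le Bayes_m\le Gibbs_m\le\frac12\mathcal I_m \tag{1}$$

for a constant $c_0>0$. In terms of the VC dimension of $\mathcal F$ on the sample, they used the one-inclusion graph algorithm [9] to prove

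$$Bayes_m\le \frac1m\mathbf E[\dim_m(\mathcal F,\mathbf x)]. \tag{2}$$

The first bound is two-sided and depends on the prior, but loses a logarithm. The second has the right worst-case order, but ignores the prior and has no converse.

Both lines have been developed since. Li, Long and Srinivasan [12] showed that the worst-case guarantee of the one-inclusion graph algorithm is asymptotically optimal. Xu and Raginsky [18] extended the information bounds to general models and losses. Haghifam, Moran, Roy and Dziugaite [6] expressed the risk of a consistent learner exactly through a mutual information, computed from that learner's own losses. None of these results supplies a counterpart of *shattering* for a given prior.

Shattering yields lower bounds because the labels of a shattered set can be assigned by independent fair coins [5]. That argument chooses its own prior. We ask what happens when the prior is chosen for us: *if a Bayesian learner makes mistakes, must its labels contain independent fair coins anyway?*

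To make this precise, imagine generating the labels of a sample in two stages. First we write down a random string over $\{0,1,*\}$, with any dependence we like. Then we replace the stars by independent fair coins. The result must have exactly the distribution prescribed by the prior. We call the largest possible expected number of stars the *coin dimension*, and write $d_m$ for its average over samples of size $m$. The usual argument gives

$$\frac{d_m}{2m}\le Bayes_m. \tag{3}$$

Our main result is the converse. **For every class, prior and instance distribution,**

$$Bayes_n\le Gibbs_n\le\frac{\sqrt n+\sqrt m}{\sqrt n-\sqrt m}\cdot\frac{d_m}{m}\qquad\text{for all }n>m, \tag{4}$$

$$Bayes_n\le\left(1-(m/n)^{1/4}\right)^{-4}\cdot\frac{d_m}{2m}\qquad\text{for all }n\ge16m. \tag{5}$$

For example, $Gibbs_{4m}\le3d_m/m$. The two curves in (3) thus agree up to one constant factor in the sample size and another in the error. Either factor can be brought arbitrarily close to 1 at the expense of the other.

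There is good reason to doubt such a converse, because exact independence is fragile. The uniform distribution on the strings of even weight has entropy $m-1$ and coin dimension zero. The uniform distribution on the strings of weight at most one has total leave-one-out error close to 1 and coin dimension $2/(m+1)$. What we prove is that these obstructions disappear when a random part of the string is discarded.

Decompositions of general distributions have been studied by Austin [2], whose components satisfy concentration inequalities, and by Kothari, Meka and Raghavendra [11], whose components satisfy entropy conditions on blocks of coordinates. Our components are exactly uniform on subcubes. Such distributions are known as oblivious bit-fixing sources [4], and reductions to variants of them are known under structural assumptions such as locality [1]. We make no structural assumption.

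Several ideas in the proof come from earlier work. Our coordinate-by-coordinate construction is a weighted relative of the usual induction for Sauer's lemma [16]. The quantity it preserves is the conditional variance used in Haussler's packing argument [7]. The key inequality is a "less noisy" comparison of channels [10], in the quadratic form studied by Makur and Polyanskiy [13]. Comparisons between noise and random deletion of coordinates appear in the work of Samorodnitsky [15]. To our knowledge, the question and the decomposition that answers it are new.

## 2 Summary of results

After fixing notation in Section 3, we define the coin dimension in Section 4. There we prove (3) and show that the coin dimension lies below both the partition entropy and the VC dimension.

In Section 5 we state the decomposition theorem and derive (4) and (5) from it. In Section 6 we determine the expected cumulative mistakes of both algorithms to within a factor of 8, with no change in the sample size.

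Section 7 concerns tightness. The change of sample size in (4) is necessary, and the factor there has the right order as $n/m$ approaches 1.

In Section 8 we remove the averaging over instances and obtain a distribution-free VC dimension for priors. We also give a dual form that is convenient for upper bounds. In Section 9 we show that labels of high entropy yield linearly many coins except with exponentially small probability.

Section 10 lists open questions. The appendix contains the proofs of the decomposition theorems.

## 3 Notational conventions

We follow [8], including its standing measurability assumptions. Logarithms are to base 2, $\mathcal H$ is the binary entropy function, and $\mathcal H^{-1}$ is its inverse with values in $[0,1/2]$. The VC dimension of $\mathcal F$ is $\dim(\mathcal F)$.

For $\mathbf x=(x_1,\ldots,x_m)$, let $Y(\mathbf x)=(f(x_1),\ldots,f(x_m))$, where $f$ is drawn from $\mathcal P$. The entropy of this string is the *partition entropy* $\mathcal H_m^{\mathcal P}(\mathbf x)$.

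For any random string $Y\in\{0,1\}^n$, we write $Y_S$ for its restriction to a set $S$ of positions, and use $Y_{<i}$ and $Y_{>i}$ similarly. A *$\theta$-sample* is a random set $S$, independent of $Y$, that contains each position independently with probability $\theta$. Put

$$\pi_i=\Pr[Y_i=1\mid Y_j,\ j\ne i],\qquad b_i(Y)=\mathbf E[\min(\pi_i,1-\pi_i)],\qquad g_i(Y)=\mathbf E[2\pi_i(1-\pi_i)].$$

Thus $b_i\le g_i$ are the Bayes and Gibbs errors in predicting one bit from all the others. Since the instances are exchangeable, for every $i\le m$ we have

$$Bayes_m=\mathbf E_{\mathbf x\in\mathcal D^m}[b_i(Y(\mathbf x))],\qquad Gibbs_m=\mathbf E_{\mathbf x\in\mathcal D^m}[g_i(Y(\mathbf x))]. \tag{6}$$

## 4 The coin dimension of a prior

A *template* for a random string $Y\in\{0,1\}^m$ is a random string $W\in\{0,1,*\}^m$, defined jointly with $Y$, with two properties:

- If $W_i\ne*$, then $Y_i=W_i$.
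- Given $W$, the bits $Y_i$ with $W_i=*$ are independent and uniform.

The *coin dimension* $\operatorname{cdim}(Y)$ is the largest expected number of stars in a template. Equivalently, we write the law of $Y$ as a mixture of uniform distributions on subcubes and maximize their average dimension. This is a finite linear program, and it is feasible because $Y$ is a template for itself. We define

$$d_m=\mathbf E_{\mathbf x\in\mathcal D^m}[\operatorname{cdim}(Y(\mathbf x))].$$

Three properties follow directly. First, a predictor that is told $W$ as well as all the other bits still errs on a starred bit with probability $1/2$. Hence

$$\operatorname{cdim}(Y)\le2\sum_i b_i(Y). \tag{7}$$

Averaging over $\mathbf x$ and using (6) proves (3).

Second, the starred instances are almost surely shattered by $\mathcal F$, and their expected number is the conditional entropy of $Y$ given $W$. Therefore

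$$\operatorname{cdim}(Y(\mathbf x))\le\min\left\{\dim_m(\mathcal F,\mathbf x),\ \mathcal H_m^{\mathcal P}(\mathbf x)\right\}. \tag{8}$$

An upper bound in terms of the coin dimension thus gives bounds of both kinds considered in [8].

Third, deleting a position from a template leaves a template for the remaining bits. Deleting a uniformly random position gives $d_m\ge\frac m{m+1}d_{m+1}$, that is,

$$\frac{d_{m+1}}{m+1}\le\frac{d_m}m. \tag{9}$$

## 5 Bounding the mistake probabilities by the coin dimension

Inequality (7) has no converse for the string $Y$ itself, but it has one for a random substring. Theorem 4 in the appendix shows that for *every* random $Y\in\{0,1\}^n$ and a $\theta$-sample $S$,

$$\mathbf E_S[\operatorname{cdim}(Y_S)]\ge\theta(1-\theta)\sum_{i=1}^n g_i(Y)\qquad(0<\theta<1), \tag{10}$$

$$\mathbf E_S[\operatorname{cdim}(Y_S)]\ge2\theta\,(1-\theta^{1/3})^3\sum_{i=1}^n b_i(Y)\qquad(0<\theta\le1/8). \tag{11}$$

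The idea is to write the template one symbol at a time. A symbol that may be a star can reveal more about the remaining bits than the original label did, and so can destroy the uncertainty needed for later stars. Discarding a position restores some uncertainty. We show that these effects can be balanced at a fixed rate, for all remaining bits at once.

To derive (4), fix $x_1,\ldots,x_n$ and condition on the first $m$ labels. Apply (10) to the conditional law of the other $n-m$ labels, with $S$ a $\theta$-sample of their positions. Prefixing the first $m$ labels to the resulting templates gives a template for the subsample indexed by $\{1,\ldots,m\}\cup S$. Averaged over the first $m$ labels, the conditional errors $g_i$ are those of the whole string.

Now average over the instances. Since $S$ is independent of them, (6) and (9) give

$$\theta(1-\theta)(n-m)\,Gibbs_n\le\mathbf E[d_{m+|S|}]\le\big(m+\theta(n-m)\big)\frac{d_m}m.$$

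Choose $\theta=\sqrt m/(\sqrt n+\sqrt m)$. Then $m+\theta(n-m)=\sqrt{mn}$, and rearranging gives (4).

For (5), put $w=(m/n)^{1/4}\le1/2$ and $\theta=w^3$. The same argument with (11) gives

$$2(1-w)^3\,\theta(n-m)\,Bayes_n\le\big(m+\theta(n-m)\big)\frac{d_m}m.$$

Here $\theta(n-m)=m(1-w^4)/w\ge m(1-w)/w$, so

$$\frac{\theta(n-m)}{m+\theta(n-m)}\ge1-w.$$

This proves (5).

We can restate these bounds in terms of sample complexity. Let $M(\epsilon)$ be the least $m$ with $Bayes_m\le\epsilon$, and let $M^*(\epsilon)$ be the least $m$ with $d_m\le2\epsilon m$. For all $\epsilon>0$ and $0<\eta<1$,

$$M^*(\epsilon)\le M(\epsilon)\le\min\left\{4M^*(\epsilon/6),\ \left\lceil(4/\eta)^4\right\rceil M^*((1-\eta)\epsilon)\right\}. \tag{12}$$

In this sense the method of exhibiting fair coins is complete. Every true lower bound on Bayesian sample complexity can be proved by it, up to these constants.

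## 6 Bounding the cumulative mistakes by the coin dimension

When errors are summed over trials, the change in sample size can be eliminated. Apply (10) to all $n$ labels with $\theta=1/2$, and average over the instances:

$$Gibbs_n\le\frac4n\sum_{k=1}^n\binom nk2^{-n}d_k=4\sum_{k=1}^n\binom{n-1}{k-1}2^{-n}\,\frac{d_k}k. \tag{13}$$

The coefficient $\binom{n-1}{k-1}2^{-n}$ is the probability that the $k$th head of a fair coin occurs on toss $n$, so its sum over $n$ is 1. Summing (13) and using (3), we obtain

$$\frac12\sum_{k=1}^m\frac{d_k}k\ \le\ \sum_{k=1}^mBayes_k\ \le\ \sum_{k=1}^mGibbs_k\ \le\ 4\sum_{k=1}^m\frac{d_k}k. \tag{14}$$

The outer terms differ by a factor of 8 for every $\mathcal P$, $\mathcal D$ and $m$. The corresponding bounds by partition entropy in [8] differ by a logarithmic factor.

## 7 Tightness of the bounds

The lower bound (3) can be an equality. Take the uniform prior on parity functions, with any instance distribution. The label string is then uniform on a linear subspace $L$. If the unit vector $e_i$ belongs to $L$, then $b_i=1/2$, and otherwise $b_i=0$. Starring all positions with $e_i\in L$ gives a template, so $d_m=2m\,Bayes_m$.

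The condition $n>m$ in (4) is necessary even in VC dimension one. Let $\mathcal F$ be the singletons on $N$ points, with $\mathcal P$ and $\mathcal D$ uniform. A template has at most one star. Distinct nonzero label strings have disjoint supports, so a template with a star produces the all-zero string with probability $1/2$. Hence

$$d_m\le2(1-1/N)^m.$$

Fix a positive integer $\alpha$, put $m=\alpha N$ and $n=m+N$, and let $N\to\infty$. The Bayes algorithm errs at trial $n$ if the target point first appears then and at least two other points are still unseen. Given the first event, the second has probability tending to 1. Thus

$$Bayes_n\ge(1-o(1))\frac{e^{-\alpha-1}}N\ge(1-o(1))\frac\alpha{2e}\cdot\frac{d_m}m.$$

The factor in (4) is $(\sqrt{\alpha+1}+\sqrt\alpha)^2\le4\alpha+2$, so it has the correct order. Since $Bayes_m\ge Bayes_n$ and $\alpha$ is arbitrary, no universal constant works when $n=m$.

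Finally, the coefficient in (10) is nearly optimal. Give the zero string weight $\sqrt n$ and each unit vector weight 1, and normalize. Then $\sum_i g_i\to2$. As above,

$$\operatorname{cdim}(Y_S)\le2\min\{\Pr[Y_S=0],\Pr[Y_S\ne0]\}$$

for each fixed $S$, and the average of the right side is at most $2\min(\theta,1-\theta)+o(1)$. So $\theta(1-\theta)$ cannot be replaced by anything larger than $\min(\theta,1-\theta)$. It is within a factor of 2 of the truth for every $\theta$, and is asymptotically exact as $\theta$ tends to 0 or 1.

## 8 The coin dimension and the VC dimension

We now keep the prior fixed and take the worst case over instance distributions. Let $d_m^*$ be the supremum of $\operatorname{cdim}(Y(\mathbf x))$ over sequences of length at most $m$. Then

$$\frac{d_m^*-1}{2em}\le\sup_{\mathcal D}Bayes_m\le\sup_{\mathcal D}Gibbs_m\le\frac{4d_m^*}m. \tag{15}$$

The upper bound follows from (13). For the lower bound, take $x_1,\ldots,x_k$ with $k\le m$ and an optimal template $W$ for their labels. Draw instances by choosing each index $i\in\{2,\ldots,k\}$ with probability $1/m$, and index 1 otherwise. Each $i\ge2$ first appears at trial $m$ with probability $\frac1m(1-\frac1m)^{m-1}\ge\frac1{em}$. If this happens and $W_i=*$, every learner errs with probability $1/2$. Summing over $i\ge2$ proves the bound.

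It is therefore natural to call $\dim(\mathcal P)=\sup_m d_m^*$ the *VC dimension of the prior*. By (15), it is finite exactly when the learning curve is $O(1/m)$ uniformly in $\mathcal D$. It extends the classical notion, since

$$\sup_{\mathcal P\text{ on }\mathcal F}\dim(\mathcal P)=\dim(\mathcal F).$$

One inequality is (8), and the other follows by making the labels of a shattered set uniform. In particular we recover $Gibbs_m\le4\dim(\mathcal F)/m$. This is twice the bound in [8], but its derivation uses neither Sauer's lemma nor the one-inclusion graph.

To bound the coin dimension in other cases, one can use linear programming duality:

$$\operatorname{cdim}(Y)=\min_c\mathbf E[c(Y)]. \tag{16}$$

Here $c$ ranges over real functions on the support of $Y$ whose average on each subcube of that support is at least the dimension of the subcube. Any such choice of $c$ for each sample bounds the learning curve, and by (12) the best choice loses only constants. We give two examples.

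Let $\operatorname{cube}_m(\mathbf x,f)$ be the largest number of sample points that can be relabeled arbitrarily within $\mathcal F$ while all other sample labels agree with $f$. This is a local form of strong shattering [3], and it is an admissible $c$. Hence

$$Gibbs_{4m}\le\frac3m\mathbf E[\operatorname{cube}_m(\mathbf x,f)]. \tag{17}$$

Whereas (2) charges for any shattered subset of the sample, (17) charges only for subsets that remain shattered once the other labels are known.

Next, suppose $\mathcal P=\sum_i\alpha_i\mathcal P_i$, where $\mathcal P_i$ is a prior on $\mathcal F_i$ and the classes $\mathcal F_1\subset\mathcal F_2\subset\cdots$ have finite VC dimensions $v_i$. Let $c(y)$ be twice the least $v_i$ for which $\mathcal F_i$ realizes $y$. By Sauer's lemma, a subcube of dimension $k$ has at most $\sum_{j\le t}\binom kj$ points with $c\le2t$. So $c/2$ stochastically dominates a binomial variable of mean $k/2$ on that subcube, and $c$ is admissible. It follows that

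$$Gibbs_m\le\frac8m\sum_i\alpha_iv_i.$$

This removes both the factor $\log(m+1)$ and the entropy of the weights $\alpha_i$ from the bound in Section 11 of [8].

## 9 Labels of high entropy

So far we have counted coins in expectation. When no labeling is too likely, they can be found with overwhelming probability.

Suppose every value of $Y\in\{0,1\}^n$ has probability at most $2^{-\rho n}$, where $0<\rho\le1$. For a label string, this says that every version space has volume at most $2^{-\rho n}$. Let $\sigma=\mathcal H^{-1}(\rho/2)$, and let $S$ be a $\theta$-sample with $0<\theta\le\rho/10$. Theorem 5 in the appendix gives a template for each $Y_S$ such that

$$\Pr\left[\text{the template has fewer than }\theta\sigma n/2\text{ stars}\right]\le3e^{-\theta\sigma n/8}. \tag{18}$$

The probability is over both $S$ and the template. By Markov's inequality, for all but an exponentially unlikely family of sets $S$, the law of $Y_S$ is exponentially close to a mixture of uniform distributions on subcubes of linear dimension.

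The sampling lemma of Nisan and Zuckerman [14], sharpened by Vadhan [17], says that a random substring of such a source retains linear min-entropy. Equation (18) shows that a linear amount of that entropy takes the form of individual independent bits.

The order $\theta\sigma n$ is optimal. The uniform distribution on a Hamming ball about zero of radius $O(\sigma n)$ meets the hypothesis for large $n$. The expected number of stars in any template is at most twice the expected number of ones, which here is $O(\theta\sigma n)$.

## 10 Conclusions and future research

The worst-case and average-case theories of learning curves rest on the same obstruction. In the former, fair coins are placed on a shattered set. In the latter, any prior that causes mistakes already contains them. Several questions remain.

**Sharper constants.** Equation (12) pays a factor $O(\eta^{-4})$ in sample size for relative error $\eta$. We do not know the best dependence on $\eta$.

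**Confidence bounds.** Does the distribution of the number of stars characterize the tail of the optimal learner's error? Equation (18) provides many stars with high probability, but only under an entropy assumption.

**Multi-valued labels.** A star could stand for a fair choice between two labels. It would be interesting to determine how the constants must then depend on the number of labels.

**Computation.** The linear program defining the coin dimension has exponential size. Our construction needs only conditional probabilities of single labels, and it is natural to ask for which priors it can be carried out efficiently.

## Appendix

Here we prove (10), (11) and (18). All three use the following construction.

Let $Y\in\{0,1\}^n$ have any distribution. Fix $0<\theta<1$ and a function $u$ on $[0,1]$ with $0\le u(p)\le\min(p,1-p)$. We generate $W\in\{0,1,*,\bot\}^n$ from left to right. Once the joint law of $Y$ and $W_{<i}$ has been defined, put

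$$p_i=\Pr[Y_i=1\mid W_{<i},Y_{>i}].$$

Using fresh randomness, *discard* position $i$ with probability $1-\theta$, setting $W_i=\bot$. Otherwise *keep* it and proceed as follows:

- If $Y_i=1$, set $W_i=*$ with probability $u(p_i)/p_i$, and $W_i=1$ otherwise.
- If $Y_i=0$, set $W_i=*$ with probability $u(p_i)/(1-p_i)$, and $W_i=0$ otherwise.

The denominator used is almost surely positive. The set $S$ of kept positions is a $\theta$-sample. Given $W_{<i}$, $Y_{>i}$ and $i\in S$, the pair $(Y_i,W_i)$ takes the values

$$(1,1),\ (1,*),\ (0,*),\ (0,0)\quad\text{with probabilities}\quad p_i-u(p_i),\ u(p_i),\ u(p_i),\ 1-p_i-u(p_i). \tag{19}$$

In particular,

$$\Pr[W_i=*]=2\theta\,\mathbf E[u(p_i)]. \tag{20}$$

**Lemma 1** *Conditional on any value of $S$, the string $W_S$ is a template for $Y_S$.*

**Proof:** By (19), on the event $W_i=*$ the bit $Y_i$ is uniform given $(W_{\le i},Y_{>i})$. The later symbols $W_{>i}$ are generated from $(W_{\le i},Y_{>i})$ and fresh randomness. So $Y_i$ remains uniform given $(W,Y_{>i})$. Exposing the starred bits from right to left shows that they are independent and uniform given $W$. The other kept bits equal their symbols. Finally, $S$ is determined by $W$ and is independent of $Y$, so conditioning on $S$ changes neither these properties nor the law of $Y$. □

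The next lemma bounds how much more a kept symbol can reveal about a single bit than the label it replaces.

**Lemma 2** *Let $0<\beta<1$ and $p,q\in[0,1]$. Let $B$ be a random bit, and let $P=p$ if $B=1$ and $P=q$ if $B=0$. Given $B$, let $V$ be a bit with mean $P$, and let $T$ take the values $1,0,*$ with probabilities $P-u(P)$, $1-P-u(P)$, $2u(P)$. Then*

$$\operatorname{Var}(\mathbf E[B\mid T])\le R\,\operatorname{Var}(\mathbf E[B\mid V])$$

*in each of the following cases:*

*(a) $u(z)=\beta z(1-z)$ and $R=1/(1-\beta)$;*

*(b) $u(z)=\beta\min(z,1-z)$ and $R=(1+\beta)/(1-\beta)$.*

**Proof:** Let $a=\Pr[B=1]$. We may assume $0<a<1$ and $p\ne q$, since otherwise both variances vanish. If an observation $O$ has law $r$ given $B=1$ and law $r'$ given $B=0$, Bayes' rule gives

$$\operatorname{Var}(\mathbf E[B\mid O])=a^2(1-a)^2\sum_o\frac{(r_o-r'_o)^2}{ar_o+(1-a)r'_o}. \tag{21}$$

Let $\ell$ be the affine function that agrees with $u$ at $p$ and $q$. Write $s$ for its slope, $\ell_0=\ell(0)$ and $\ell_1=\ell(1)$. Put

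$$t=ap+(1-a)q,\qquad v=au(p)+(1-a)u(q)=(1-t)\ell_0+t\ell_1.$$

Then $0<t<1$ and $v\le\beta\min(t,1-t)$. If $v=0$, then $T$ and $V$ have the same conditional laws and we are done. Otherwise, by (21), it suffices to prove

$$Q:=\frac{(1-s)^2}{t-v}+\frac{(1+s)^2}{1-t-v}+\frac{2s^2}v\le\frac R{t(1-t)}.$$

Set $\kappa=\beta$ in case (a) and $\kappa=2\beta$ in case (b), so that $R=1+\kappa/(1-\beta)$. We claim that

$$0\le\ell_0\le\kappa t,\qquad0\le\ell_1\le\kappa(1-t). \tag{22}$$

In case (a), $\ell_0=\beta pq$, which is at most $\beta\min(p,q)\le\beta t$. In case (b), concavity of $u$ gives $\ell_0\ge u(0)=0$. Since $|s|\le\beta$, taking $z=\min(p,q)$ gives $\ell_0=u(z)-sz\le2\beta z\le2\beta t$. The bounds on $\ell_1$ follow from the symmetry $z\mapsto1-z$.

Using $\ell_0=v-st$ and $\ell_1=v+s(1-t)$, we have the identities

$$\frac{(1-s)^2}{t-v}+\frac{s^2}v=\frac1t+\frac{\ell_0^2}{tv(t-v)},$$

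$$\frac{(1+s)^2}{1-t-v}+\frac{s^2}v=\frac1{1-t}+\frac{\ell_1^2}{(1-t)v(1-t-v)}.$$

Add them, and apply (22) together with $t-v\ge(1-\beta)t$ and $1-t-v\ge(1-\beta)(1-t)$. This gives

$$Q\le\frac1{t(1-t)}+\frac\kappa{(1-\beta)v}\left(\frac{\ell_0}t+\frac{\ell_1}{1-t}\right)=\left(1+\frac\kappa{1-\beta}\right)\frac1{t(1-t)},$$

as required. □

We now show that discarding compensates for this extra information. On average, each bit is at least as uncertain when its turn comes as it was given all the other original bits.

**Lemma 3** *Let $u$ and $R$ be as in Lemma 2. Let $\phi$ be a function on $[0,1]$ with a Lipschitz derivative and with $0<\lambda\le-\phi''\le\Lambda$ almost everywhere. If $\theta R\Lambda\le\lambda$, then for every $j$,*

$$\mathbf E[\phi(p_j)]\ge\mathbf E[\phi(\pi_j)].$$

**Proof:** Fix $j$. For $0\le i<j$, define

$$Z_i=\big(W_{\le i},\,(Y_k)_{k>i,\,k\ne j}\big),\qquad\Phi_i=\mathbf E\big[\phi(\mathbf E[Y_j\mid Z_i])\big].$$

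Then $\Phi_0=\mathbf E[\phi(\pi_j)]$ and $\Phi_{j-1}=\mathbf E[\phi(p_j)]$. It is enough to show that $\Phi_i\ge\Phi_{i-1}$ for $1\le i<j$.

Let $U=\big(W_{<i},(Y_k)_{k>i,\,k\ne j}\big)$, so that $Z_{i-1}=(U,Y_i)$ and $Z_i=(U,W_i)$. Condition throughout on a value of $U$. The only argument of $p_i$ left undetermined is the single bit $B=Y_j$. By (19), Lemma 2 therefore applies with $V=Y_i$ and with $T$ the symbol written when position $i$ is kept.

The decision to discard is independent of $B$, and so leaves the posterior of $B$ unchanged. Hence

$$\operatorname{Var}(\mathbf E[B\mid W_i])=\theta\operatorname{Var}(\mathbf E[B\mid T])\le\theta R\operatorname{Var}(\mathbf E[B\mid Y_i]).$$

For any $[0,1]$-valued random variable $A$ with mean $a$, Taylor's formula gives

$$\frac\lambda2\operatorname{Var}(A)\le\phi(a)-\mathbf E[\phi(A)]\le\frac\Lambda2\operatorname{Var}(A).$$

Both posteriors have mean $a=\mathbf E[B]$. Thus

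$$\begin{aligned}
\phi(a)-\mathbf E[\phi(\mathbf E[B\mid W_i])]
&\le\frac{\theta R\Lambda}2\operatorname{Var}(\mathbf E[B\mid Y_i])\\
&\le\frac\lambda2\operatorname{Var}(\mathbf E[B\mid Y_i])\\
&\le\phi(a)-\mathbf E[\phi(\mathbf E[B\mid Y_i])].
\end{aligned}$$

Averaging over $U$ gives $\Phi_i\ge\Phi_{i-1}$. □

**Theorem 4** *Let $Y\in\{0,1\}^n$ have any distribution, and let $S$ be a $\theta$-sample.*

*(a) If $0<\theta<1$, a template can be chosen for each $Y_S$ so that, for every $i$,*

$$\Pr[i\in S\text{ and }i\text{ is starred}]\ge\theta(1-\theta)\,g_i(Y).$$

*(b) If $0<\theta\le1/8$, the templates can be chosen so that, for every $i$, this probability is at least $2\theta(1-\theta^{1/3})^3\,b_i(Y)$.*

**Proof:** We use the templates of Lemma 1.

For (a), take $u(p)=(1-\theta)p(1-p)$ and $\phi(p)=p(1-p)$. Then $R=1/\theta$ and $\lambda=\Lambda=2$, so Lemma 3 applies. By (20),

$$\Pr[W_i=*]=2\theta(1-\theta)\,\mathbf E[p_i(1-p_i)]\ge\theta(1-\theta)\,g_i(Y).$$

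For (b), put $w=\theta^{1/3}\le1/2$ and $u(p)=(1-w)\min(p,1-p)$. Then $R\le2/w$. We need a smooth approximation to $\min(p,1-p)$. With $z=|p-1/2|$, define

$$\psi(p)=\begin{cases}\frac12-z,&z\ge w,\\[2pt]\frac12-\frac{z^2+w^2}{2w},&z\le w,\end{cases}\qquad\qquad\phi(p)=(1-w)\psi(p)+wp(1-p).$$

For $z\le w$ we have

$$0\le\left(\tfrac12-z\right)-\psi(p)=\frac{(w-z)^2}{2w}\le\frac{w-z}2\le w\left(\tfrac12-z\right).$$

Since $\min(p,1-p)=\frac12-z\ge p(1-p)$, it follows that for all $p$,

$$(1-w)^2\min(p,1-p)\le\phi(p)\le\min(p,1-p).$$

The derivative of $\phi$ is Lipschitz, and almost everywhere

$$2w\le-\phi''\le\frac{1-w}w+2w\le\frac1w.$$

With $\lambda=2w$ and $\Lambda=1/w$, we have $\theta R\Lambda\le2w=\lambda$. Equation (20) and Lemma 3 now give

$$\Pr[W_i=*]\ge2\theta(1-w)\,\mathbf E[\phi(p_i)]\ge2\theta(1-w)\,\mathbf E[\phi(\pi_i)]\ge2\theta(1-w)^3\,b_i(Y).$$

□

Summing over $i$ gives (10) and (11). For (18), a counting argument takes the place of Lemmas 2 and 3.

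**Theorem 5** *Suppose $\Pr[Y=y]\le2^{-\rho n}$ for every $y\in\{0,1\}^n$, where $0<\rho\le1$. Let $\sigma=\mathcal H^{-1}(\rho/2)$ and $0<\theta\le\rho/10$. With $u(p)=\min(p,1-p)$, the construction produces at least $\theta\sigma n/2$ stars, except with probability at most $3e^{-\theta\sigma n/8}$.*

**Proof:** Guess that $Y_i=1$ if $p_i>1/2$, and that $Y_i=0$ otherwise. Call $i$ a *surprise* if this guess is wrong, whether or not position $i$ is kept. At a surprise, the actual value of $Y_i$ has conditional probability $u(p_i)$. Every kept surprise is therefore starred.

We first show that there are many surprises. The guess at position $i$ depends only on $W_{<i}$ and $Y_{>i}$. So $W$ and the set of surprises determine $Y_n,Y_{n-1},\ldots,Y_1$ in turn. For a fixed $S$ there are at most $3^{|S|}$ values of $W$, and there are at most $2^{n\mathcal H(\sigma)}=2^{\rho n/2}$ sets of size at most $\sigma n$. Hence at most $3^{|S|}2^{\rho n/2}$ values of $Y$ can occur with this $S$ and with at most $\sigma n$ surprises. Since $Y$ is independent of $S$,

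$$\Pr[\,|S|\le2\theta n\text{ and there are at most }\sigma n\text{ surprises}\,]\le3^{2\theta n}2^{-\rho n/2}\le(9/32)^{\theta n}\le e^{-\theta n}.$$

Also, $\Pr[|S|>2\theta n]\le e^{-\theta n/3}$ by the Chernoff bound.

Whether $i$ is a surprise is determined by $Y$ and $W_{<i}$, before the decision to keep it is made. So the decisions at the first $k=\lfloor\sigma n\rfloor+1$ surprises are independent trials with success probability $\theta$, where we append fresh trials if there are fewer than $k$ surprises. By the Chernoff bound, fewer than $\theta k/2$ of them succeed with probability at most $e^{-\theta k/8}$.

Outside these three events there are at least $\theta\sigma n/2$ stars. Each of the three has probability at most $e^{-\theta\sigma n/8}$, which gives the result. □
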